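\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\begin{center}
{\Large\bf The thick-restarted harmonic Arnoldi method and its GMRES residual,
with applications to $\varphi$-functions of sectorial matrices}
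\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The thick-restarted harmonic Arnoldi method for $\varphi_\ell(-tA)\bv$ builds the
same subspaces as GMRES with deflated restarting for the single system
$B\bx=\bv$, where $B=I+\gamma A$. We ask what the relative residual norm $\rho$
of this system controls, and give three answers in exact arithmetic. First, let
the numerical range of $A$ lie in the closed right half-plane. For every complex
shift in the parabolic region $|\zeta|+\Re\zeta<1$, the collinear residual of
$(B-\zeta I)\bx=\bv$ has relative norm at most $\rho^{1-|\zeta|-\Re\zeta}$,
whatever the restart lengths and the retained harmonic Ritz vectors. The exponent
and the parabola are sharp. This extends the theorem of Frommer and Gl\"assner,
which covers a real half-line. Second, $\rho$ does not control the approximations
to the $\varphi$-functions. In every sector of positive angle there are complex
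diagonal matrices for which, under plain restarting, $\rho$ is arbitrarily small
while the error is exponentially large in $t\|A\|$. Third, control is restored by
a rational approximation whose only pole is the harmonic target. If the numerical
range lies in a sector of half-angle $\vartheta<\pi/2$ and $\gamma$ is suitably
chosen, the resulting algorithm delivers all the required $\varphi$-functions to
accuracy $\varepsilon\|\bv\|$ as soon as $\rho\le\varepsilon^{K}$, where $K$
depends only on $\vartheta$. Its cycles need no differential equation and no
quadrature, and it carries $O(\log(1/\varepsilon))$ scalars per function from one
cycle to the next.

\medskip
\noindent{\bf Keywords:} $\varphi$-functions, Matrix exponential, Harmonic Arnoldi
method, Thick restarting, Shifted GMRES, Numerical range.

\noindent{\bf AMS classifications:} 65F60, 65F10, 41A20.
\end{abstract}

\section{Introduction}

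Most of the work in an exponential integrator \cite{HO} goes into vectors of the
form
\begin{equation}\label{problem}
\varphi_\ell(-tA)\bv,\quad \ell=0,1,\ldots,s,\qquad\text{where}\quad
\varphi_\ell(z)=\sum_{j=0}^\infty\frac{z^j}{(j+\ell)!}.
\end{equation}
Here $A$ is a large square matrix and $t>0$. All norms are Euclidean, and
$\|\bv\|=1$. We assume throughout that the numerical range $W(A)$ lies in the
closed right half-plane. The matrix is called \emph{sectorial} if
$$
W(A)\subset\Sigma_\vartheta=\{z:|\arg z|\le\vartheta\}\cup\{0\}
\quad\text{for some }\vartheta<\pi/2 .
$$

When memory is limited, Krylov subspace methods for (\ref{problem}) are
restarted, and a description of the remaining error has to be handed from one
cycle to the next. This can be a Hessenberg matrix of growing order
\cite{EE,EEG}, an integral evaluated by adaptive quadrature \cite{FGS1}, or a
time-dependent residual that drives a small differential equation \cite{BGH}.
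Afanasjew {\it et al.} \cite{AEEG} keep the work per cycle constant by replacing
the function with a rational one in partial fraction form. Convergence then
depends on that of the restarted iteration at each pole. The shift-and-invert
methods \cite{MN,Nov,vdEH} need far smaller subspaces, but they solve a new system
with $I+\gamma A$ in every step.

Wu, Zhang and Xu \cite{WZX} combined the harmonic Arnoldi method \cite{HH} with
residual-based thick restarting. Their algorithm, called TRHA, makes the residuals
orthogonal to $(I+\gamma A)\,\cU$, where $\cU$ is the search space and $\gamma>0$.
It treats all the vectors (\ref{problem}) together and solves no large linear
system. They report that the differential equations solved in each cycle limit
the accuracy and cause a considerable overhead.

The search spaces of TRHA are those of GMRES with deflated restarting \cite{Mor}
for the system
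\begin{equation}\label{seed}
B\bx=\bv,\qquad B=I+\gamma A .
\end{equation}
Thus the algorithm solves (\ref{seed}) along the way. Let $\rho_m$ be the residual
norm of this system after $m$ cycles. It decreases monotonically to zero, and it
reflects whatever the iteration gains from deflation or from a favourable
spectrum. This suggests the question studied here: \emph{does the convergence of
this one linear solve control the convergence for the $\varphi$-functions?}

The closest results that we know are the following. Frommer and Gl\"assner
\cite{FG} proved that restarted shifted GMRES for $(B-\zeta I)\bx=\bv$ has
residual norm at most $\rho_m$ when $\zeta\le0$. Frommer, G\"uttel and Schweitzer
\cite{FGS2} proved on this basis that the restarted harmonic Arnoldi method
converges for Stieltjes functions; see \cite{GLN} for a recent sketched version.
The thick-restarted shifted iteration is due to Darnell, Morgan and Wilcox
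\cite{DMW}, who also show by experiment that it can fail. For the unrestarted
Lanczos method and Hermitian matrices, Chen {\it et al.} \cite{CGMM} bound the
error for an analytic function by a multiple of the error for one linear system.
None of these results covers restarted approximations to (\ref{problem}), since
the $\varphi$-functions are not Stieltjes functions and their integral
representations involve complex shifts.

We obtain three results. Theorem \ref{thm:shift} bounds the shifted residual by
$\rho_m^{1-|\zeta|-\Re\zeta}$ on a region containing the parabola
$|\zeta|+\Re\zeta\le1$, and Theorem \ref{thm:sharp} shows that the exponent is best
possible for every restart length. Theorem \ref{thm:neg} answers the question
negatively for TRHA without retained vectors, using complex diagonal matrices in
an arbitrarily narrow sector. Theorem \ref{thm:main} answers it positively for a
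modified algorithm, in which $\varphi_\ell(-tA)$ is replaced by a polynomial of
degree $n$ in $B^{-1}$, with $\gamma=t/n$. For every matrix with
$W(A)\subset\Sigma_\vartheta$, $\vartheta<\pi/2$, its iterates satisfy
$$
\|\varphi_\ell(-tA)\bv-\by_{\ell,m}\|\le C\big(e^{-cn}+18^{n}\rho_m^{1/2}\big),
$$
where $C$ and $c$ depend only on $\vartheta$. In particular, they do not depend on
$t\|A\|$, on the restart lengths, or on which harmonic Ritz vectors are retained.
All results are for exact arithmetic, and no numerical experiments are reported.

Section 2 describes the method and the associated shifted systems. Section 3
relates the shifted residuals to $\rho_m$. Section 4 contains the negative result,
and Section 5 presents the modified algorithm and its analysis.

\section{The thick-restarted harmonic Arnoldi method and shifted linear systems}

In this section, we recall the method of \cite{Mor,DMW,WZX}, written in terms of
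$B$. Note that $\Re\,\bx^\HH B\bx\ge\|\bx\|^2$ for all $\bx$.

\subsection{One cycle of the method}

The $m$-th cycle starts from a vector $\br_{m-1}\ne\mathbf 0$ and a subspace $\cZ$
of dimension $q$ such that
\begin{equation}\label{start}
B\cZ\subset\cZ+\mathrm{span}\{\br_{m-1}\},\qquad \br_{m-1}\perp B\cZ .
\end{equation}
Initially $\br_0=\bv$ and $\cZ=\{\mathbf 0\}$. For some $k>q$, put
$$
\cU_q=\cZ,\qquad \cU_j=\cZ+\mathcal K_{j-q}(B,\br_{m-1}),\quad q<j\le k+1,
$$
so that $B\,\cU_j\subset\cU_{j+1}$. We assume that $\dim\cU_j=j$. Otherwise an
invariant subspace containing $\br_{m-1}$ has been found, and the method
terminates with the exact result. Nested orthonormal bases
$V_j=[\bv_1,\ldots,\bv_j]$ of these spaces can be chosen so that
\begin{equation}\label{arnoldi}
BV_j=V_jG_j+\eta_j\bv_{j+1}\be_j^\HH,\qquad G_j=V_j^\HH BV_j,\quad \eta_j>0,
\quad q<j\le k .
\end{equation}
Define
$$
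S=G_k+\eta_k^2G_k^{-\HH}\be_k\be_k^\HH,\qquad
\bw=\eta_kV_kG_k^{-\HH}\be_k-\bv_{k+1}.
$$
In the notation of \cite{WZX}, $S=I+\gamma T_k$. From (\ref{arnoldi}),
\begin{equation}\label{harm}
BV_k=V_kS-\eta_k\bw\be_k^\HH,\qquad \bw\perp B\,\cU_k,\qquad \bw\notin\cU_k .
\end{equation}

The new GMRES residual $\br_m$ is the shortest vector in $\br_{m-1}+B\,\cU_k$. It
is a multiple of $\bw$, and it is nonzero by Lemma \ref{lem:step} below. We write
$\rho_m=\|\br_m\|$. The next cycle retains $\cZ=V_k\mathcal Y$, where $\mathcal Y$
is \emph{any} invariant subspace of $S$. By (\ref{harm}), condition (\ref{start})
holds again. Both $k$ and $q$ may change from cycle to cycle. \emph{Plain
restarting} means that $k$ is fixed and $q=0$.

The eigenvalues of $S$ are the harmonic Ritz values. The next proposition collects
some standard facts about their location.

\begin{prop}\label{prop:loc}
Let $W(A)\subset\Sigma_\vartheta$ with $0\le\vartheta\le\pi/2$. For a unit vector
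$\bx$ put $\theta(\bx)=\|B\bx\|^2/\,\overline{\bx^\HH B\bx}$. Then
$\theta(\bx)\in1+\Sigma_\vartheta$, and
\begin{equation}\label{coco}
\cos^2\vartheta\,\|B\bx\|^2\le\|B\|\,\Re\,\bx^\HH B\bx .
\end{equation}
Every eigenvalue of $S$ has the form $\theta(\bx)$, and every point of $W(B^{-1})$
has the form $1/\theta(\bx)$.
\end{prop}

\begin{proof}
With $\kappa=\|B\bx\|^2/|\bx^\HH B\bx|^2\ge1$, we have
$\theta(\bx)-1=(\kappa-1)+\kappa\gamma\,\bx^\HH A\bx\in\Sigma_\vartheta$. For
(\ref{coco}) we may assume $\vartheta<\pi/2$. Let $P=(B+B^\HH)/2$. Then
$B=P^{1/2}(I+\ii J)P^{1/2}$ with $J$ Hermitian and $\|J\|\le\tan\vartheta$, so that
$\|B\bx\|^2\le\|P\|\,\bx^\HH P\bx/\cos^2\vartheta$, and $\|P\|\le\|B\|$. If
$S\bu=\theta\bu$ and $\bx=V_k\bu$ is a unit vector, then
$B\bx-\theta\bx\perp B\bx$ by (\ref{harm}), which means $\theta=\theta(\bx)$.
Finally, the Rayleigh quotient of $B^{-1}$ at $B\bx$ is $1/\theta(\bx)$.
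\end{proof}

\subsection{The shifted iterates and the approximations to $\varphi$-functions}

Let $\Re\zeta<1$, so that $B-\zeta I$ and $S-\zeta I$ are nonsingular, and let
$\bu_0=V_k^\HH\br_{m-1}$. By (\ref{harm}),
\begin{equation}\label{bdef}
\br_{m-1}-(B-\zeta I)V_k(S-\zeta I)^{-1}\bu_0
=\eta_k\big[\be_k^\HH(S-\zeta I)^{-1}\bu_0\big]\bw\equiv b(\zeta)\,\br_m .
\end{equation}
Relation (\ref{harm}) also shows that, for any complex $\zeta$,
\begin{equation}\label{unique}
(B-\zeta I)V_k\bu\in\mathrm{span}\{\br_m\}\quad\Longrightarrow\quad
(S-\zeta I)\bu=\mathbf 0 .
\end{equation}
Hence $b(\zeta)$ is the \emph{only} scalar $b$ with
$\br_{m-1}-b\,\br_m\in(B-\zeta I)\,\cU_k$. In particular, $b(0)=1$. Starting from
$\bx_0=\mathbf 0$ and $\beta_0=1$, set
$$
\bx_m(\zeta)=\bx_{m-1}(\zeta)+\beta_{m-1}(\zeta)V_k(S-\zeta I)^{-1}\bu_0,\qquad
\beta_m(\zeta)=\beta_{m-1}(\zeta)\,b(\zeta).
$$
These are the shifted GMRES iterates of \cite{FG,DMW}. They are rational in
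$\zeta$, and their residuals are collinear:
\begin{equation}\label{collinear}
\bv-(B-\zeta I)\bx_m(\zeta)=\beta_m(\zeta)\,\br_m .
\end{equation}

Put $\tau=t/\gamma$ and $f_\ell(z)=\varphi_\ell(\tau(1-z))$, so that
$f_\ell(B)=\varphi_\ell(-tA)$. If its differential equations are solved exactly,
TRHA returns after $m$ cycles the vector
\begin{equation}\label{trha}
\widehat\by_{\ell,m}=-\frac1{2\pi\ii}\oint f_\ell(\zeta)\,\bx_m(\zeta)\,d\zeta ,
\end{equation}
where the contour is a large circle. Indeed, for fixed $\gamma$, the correction
$V_k\mathbf z(t)$ of \cite[Section 3.3]{WZX} satisfies
$(t^\ell\mathbf z)'=-T_k(t^\ell\mathbf z)+t^\ell V_k^\HH\widehat\br(t)$, where
$\widehat\br(t)$ is the previous residual. By induction, the Laplace transforms of
$t^\ell$ times the approximation and of $t^\ell$ times its residual are
$\gamma\mu^{-\ell}\bx_m(1-\gamma\mu)$ and $\mu^{-\ell}\beta_m(1-\gamma\mu)\br_m$.
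Inverting the first transform gives (\ref{trha}), because $\bx_m(1-\gamma\mu)$ and
$\varphi_\ell(t\mu)-e^{t\mu}(t\mu)^{-\ell}$ are rational and $O(1/\mu)$ at
infinity.

\section{Relationship between the shifted residuals and the GMRES residual}

In this section, we bound $\beta_m(\zeta)$ in terms of $\rho_m$ and show that the
bound is sharp.

\subsection{An upper bound for complex shifts}

The argument for real shifts in \cite{FG} factors $b(\zeta)$ over the harmonic
Ritz values. We factor it over the steps of the cycle instead, so that the growth
in each step can be compared with the progress of GMRES in the same step. For
$q\le j\le k$, let $\br^{(j)}$ be the shortest vector in $\br_{m-1}+B\,\cU_j$. Then
$\br^{(q)}=\br_{m-1}$ by (\ref{start}), and $\br^{(k)}=\br_m$.

\begin{lemma}\label{lem:step}
Let $|\zeta|+\Re\zeta<2$ and $q<j\le k$. Then $\br^{(j)}\ne\mathbf 0$, and there is
a scalar $b^{(j)}$ such that
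$$
\br^{(j-1)}-b^{(j)}\br^{(j)}\in(B-\zeta I)\,\cU_j,\qquad
|b^{(j)}|\le\bigg(\frac{\|\br^{(j-1)}\|}{\|\br^{(j)}\|}\bigg)^{|\zeta|+\Re\zeta}.
$$
\end{lemma}

\begin{proof}
By induction we may assume $\br^{(j-1)}\neq\mathbf 0$. Write $G=G_j$. Since
$\Re\zeta<1$, we can define
$$
\ba(\zeta)=\eta_j(G-\zeta I)^{-\HH}\be_j,\qquad
\bw(\zeta)=V_j\ba(\zeta)-\bv_{j+1}.
$$
By (\ref{arnoldi}), $\bw(\zeta)$ spans the orthogonal complement of
$(B-\zeta I)\,\cU_j$ in $\cU_{j+1}$. Moreover, $\ba(0)^\HH G\be_i=0$ for $i<j$, so
$V_j\ba(0)$ spans the orthogonal complement of $B\,\cU_{j-1}$ in $\cU_j$. Thus
$\br^{(j-1)}=\alpha V_j\ba(0)$ with $\alpha\ne0$, and $\br^{(j)}$ is the orthogonal
projection of this vector onto $\bw(0)$. With $\delta=\|\ba(0)\|^{-2}$, this gives
\begin{equation}\label{progress}
\br^{(j)}=\frac{\alpha}{1+\delta}\,\bw(0)\neq\mathbf 0,\qquad
\frac{\|\br^{(j-1)}\|^2}{\|\br^{(j)}\|^2}=1+\delta .
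\end{equation}
Let $\psi=\ba(\zeta)^\HH\ba(0)$. The vector $\br^{(j-1)}-b\,\br^{(j)}$ belongs to
$(B-\zeta I)\,\cU_j$ if and only if it is orthogonal to $\bw(\zeta)$, that is,
\begin{equation}\label{cond}
(1+\delta)\,\psi=b\,(1+\psi).
\end{equation}

For every $\bu$ we have
$\|\bu-\tfrac12G\bu\|^2=\|\bu\|^2-\Re\,\bu^\HH G\bu+\tfrac14\|G\bu\|^2
\le\tfrac14\|G\bu\|^2$. Therefore $\|G^{-1}-\tfrac12I\|\le\tfrac12$, and
$$
\Re\,\bu^\HH(I-\zeta G^{-1})\bu\ge\chi\|\bu\|^2,\qquad
\chi=1-\frac{|\zeta|+\Re\zeta}2\in(0,1].
$$
Since $\ba(0)=(I-\zeta G^{-1})^\HH\ba(\zeta)$, it follows that
$\Re\psi\ge\chi\|\ba(\zeta)\|^2>0$. The Cauchy--Schwarz inequality now yields
$$
\Re\frac1\psi=\frac{\Re\psi}{|\psi|^2}
\ge\frac{\chi\|\ba(\zeta)\|^2}{\|\ba(\zeta)\|^2\|\ba(0)\|^2}=\chi\delta .
$$
So (\ref{cond}) has the solution $b^{(j)}=(1+\delta)/(1+1/\psi)$, and by
Bernoulli's inequality
$$
|b^{(j)}|\le\frac{1+\delta}{1+\chi\delta}\le(1+\delta)^{1-\chi}.
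$$
Together with (\ref{progress}), this is the assertion.
\end{proof}

\begin{theorem}\label{thm:shift}
Let $W(A)$ lie in the closed right half-plane, and let $|\zeta|+\Re\zeta<2$. For
any restart lengths and any retained invariant subspaces,
$|\beta_m(\zeta)|\le\rho_m^{-|\zeta|-\Re\zeta}$. Equivalently,
\begin{equation}\label{mainshift}
\|\bv-(B-\zeta I)\bx_m(\zeta)\|\le\rho_m^{\,1-|\zeta|-\Re\zeta}.
\end{equation}
In particular, $\bx_m(\zeta)\to(B-\zeta I)^{-1}\bv$ whenever $|\zeta|+\Re\zeta<1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:step},
$\br_{m-1}-\big(\prod_{j=q+1}^kb^{(j)}\big)\br_m\in(B-\zeta I)\,\cU_k$. By
uniqueness, the product equals $b(\zeta)$. Hence
$|b(\zeta)|\le(\rho_{m-1}/\rho_m)^{|\zeta|+\Re\zeta}$, and we multiply over the
cycles. Finally, $\br=\br^{(j-1)}$ lies in $\cU_j$, so that
\begin{equation}\label{mr}
\|\br^{(j)}\|^2\le\min_{\alpha}\|\br-\alpha B\br\|^2
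=\|\br\|^2-\frac{|\br^\HH B\br|^2}{\|B\br\|^2}.
\end{equation}
The right-hand side is at most $(1-\|B\|^{-2})\|\br\|^2$, and so $\rho_m\to0$.
\end{proof}

\begin{rem}
Every matrix with positive definite Hermitian part can be scaled to have the form
$B$. For $\zeta\le0$ the exponent in (\ref{mainshift}) equals one, and we recover
the residual bound of \cite{FG}. The region $|\zeta|+\Re\zeta<1$ consists of the
shifts that are closer to the origin than to the half-plane $\Re z\ge1$.
\end{rem}

\subsection{Sharpness of the bound}

We use starting vectors for which all cycles have the same residual polynomial.
They are the worst-case vectors for the next-to-last GMRES step with a normal
matrix; see Liesen and Tich\'y \cite{LT}.

\begin{prop}\label{prop:steady}
Let $B=\mathrm{diag}(z_0,\ldots,z_k)$ with distinct $z_i$ and $\Re z_i\ge1$. Let
$L_0,\ldots,L_k$ be the Lagrange polynomials for these nodes, and put
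$$
l_i=L_i(0),\qquad \rho=\Big(\sum_{i=0}^k|l_i|\Big)^{-1},\qquad
p(z)=\rho\sum_{i=0}^k\frac{\overline{l_i}}{|l_i|}L_i(z).
$$
If the entries of $\bv$ satisfy $|v_i|^2=\rho|l_i|$, then $\rho<1$, and plain
restarting with length $k$ gives
$$
\br_m=p(B)^m\bv,\qquad\rho_m=\rho^m,\qquad\beta_m(\zeta)=p(\zeta)^{-m}.
$$
The zeros of $p$ are harmonic Ritz values.
\end{prop}

\begin{proof}
All $l_i$ are nonzero, so there is no breakdown. We have $p(0)=1$ and
$|p(z_i)|=\rho$. For a polynomial $g$ of degree at most $k$,
$$
(g(B)\bv)^\HH p(B)\bv=\rho^2\sum_i\overline{l_i\,g(z_i)}=\rho^2\,\overline{g(0)} .
$$
Hence $p(B)\bv\perp B\mathcal K_k(B,\bv)$ and $\br_1=p(B)\bv$, and $\rho<1$ by
(\ref{progress}). The entries of $\br_1/\rho$ have the same moduli as those of
$\bv$, so the argument repeats. By (\ref{unique}), every zero of $p$ is an
eigenvalue of $S$. Finally, $1-p(z)/p(\zeta)$ is divisible by $z-\zeta$, which
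gives $b(\zeta)=1/p(\zeta)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $k\ge1$, $\Re\zeta<1$ and $\varepsilon>0$. There are a skew-Hermitian matrix
$A$ of order $k+1$ and a unit vector $\bv$ for which plain restarting with length
$k$ gives $\rho_m=\rho^m$ with $0<\rho<1$, and
$$
\|\bv-(B-\zeta I)\bx_m(\zeta)\|\ge\rho_m^{\,1-|\zeta|-\Re\zeta+\varepsilon},
\qquad m=1,2,\ldots
$$
In particular, if $|\zeta|+\Re\zeta>1$, the shifted residual can grow
geometrically.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:steady}, it suffices to find nodes on the line $\Re z=1$
such that
\begin{equation}\label{goal}
\log|p(\zeta)|/\log\rho>|\zeta|+\Re\zeta-\varepsilon .
\end{equation}
By conjugation we may assume $\Im\zeta\ge0$. For $k=1$,
$$
p(z)=1-z\,\frac{\overline{z_0}/|z_0|+\overline{z_1}/|z_1|}{|z_0|+|z_1|},\qquad
\rho=\frac{|z_1-z_0|}{|z_0|+|z_1|}.
$$
Take $z_0=1+\ii\tan\alpha$ with $|\alpha|<\pi/2$, and $z_1=1+\ii y$. As
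$y\to+\infty$,
$$
y\log|p(\zeta)|\to-\Re\big[\zeta(e^{-\ii\alpha}-\ii)\big],\qquad
y\log\rho\to-\frac{1+\sin\alpha}{\cos\alpha}.
$$
Since
$(e^{-\ii\alpha}-\ii)\cos\alpha/(1+\sin\alpha)=1-\ii e^{-\ii\alpha}$, the left-hand
side of (\ref{goal}) tends to $\Re\zeta+\Im(\zeta e^{-\ii\alpha})$. The supremum of
this limit over $\alpha$ is $\Re\zeta+|\zeta|$, so (\ref{goal}) holds for suitable
$\alpha$ and $y$.

For $k>1$, keep $z_0,z_1$ and add the nodes $z_j=1+\ii jM$, $2\le j\le k$. As
$M\to\infty$, the polynomials $L_0,L_1$ tend pointwise to the Lagrange polynomials
for the two nodes $z_0,z_1$, while $L_j(z)=O(M^{-2})$ for $j\ge2$ and fixed $z$.
Thus $\rho$ and $p(\zeta)$ tend to their values for $k=1$, and (\ref{goal}) holds
for large $M$.
\end{proof}

\section{Relationship between the error of TRHA and the GMRES residual}

The parabola contains no vertical line, so the Laplace transform in Section 2.2
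cannot be inverted inside it. In this section, we show that this is a real
obstruction.

\begin{theorem}\label{thm:neg}
Fix $0<\vartheta<\pi/2$, $k\ge1$, $\ell\ge0$ and $t,\gamma>0$. For $\lambda\ge0$
and $M>0$, let
$$
\gamma A=\mathrm{diag}\big(\lambda,\,Me^{\ii\vartheta},\,2Me^{\ii\vartheta},
\ldots,kMe^{\ii\vartheta}\big),
$$
let $\bv$ be as in Proposition \ref{prop:steady}, and use plain restarting with
length $k$. There is $c>0$, depending only on $\vartheta$, $k$ and $t/\gamma$, with
the following property. For every $\lambda\ge0$ and all sufficiently large $M$,
some cycle $m$ has
$$
\rho_m\le e^{-c\lambda}\qquad\text{and}\qquad
\|\varphi_\ell(-tA)\bv-\widehat\by_{\ell,m}\|\ge e^{cM}.
$$
\end{theorem}

\begin{proof}
The nodes are $z_0=1+\lambda$ and $z_j=1+M\xi_j$, where
$\xi_j=je^{\ii\vartheta}$. All limits are taken as $M\to\infty$ with $\lambda$
fixed, and $C$ denotes constants independent of $M$ and $m$. Write $f=f_\ell$ and
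$E_m=\|f(B)\bv-\widehat\by_{\ell,m}\|$.

\emph{Step 1: the limit of the residual polynomial.} We have $l_0\to1$, and for
$j\ge1$,
$$
-\frac{Ml_j}{z_0}\to d_j\equiv\frac1{\xi_j}\prod_{1\le i\le k,\ i\ne j}
\frac{\xi_i}{\xi_i-\xi_j}=e^{-\ii\vartheta}\,\frac{(-1)^{j-1}}{j}\binom kj .
$$
Hence $\rho\to1$ and $|v_j|^2\ge1/(CM)$. Moreover, $p(Mu)$ converges
coefficientwise to the polynomial $p_\infty(u)$ of degree at most $k$ with
$p_\infty(0)=1$ and $p_\infty(\xi_j)=-\overline{d_j}/|d_j|$. Interpolating
$(p_\infty(u)-1)/u$ at $\xi_1,\ldots,\xi_k$, we obtain
$$
p_\infty'(0)=\sum_{j=1}^kd_j\big(p_\infty(\xi_j)-1\big)
=-\sum_{j=1}^k\frac1j\binom kj-e^{-\ii\vartheta}\sum_{j=1}^k\frac1j .
$$
This number is not real, so $|p_\infty|<1$ at some point of the imaginary axis.
By continuity there is $u_*$, depending only on $k$ and $\vartheta$, such that
\begin{equation}\label{ustar}
\Re u_*<0,\qquad|p_\infty(u_*)|<1 .
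\end{equation}
Since $\rho=|p(z_0)|$ and $p(0)=1$, we also have
$M\log\rho\to z_0\Re p_\infty'(0)<-z_0$. Thus $\rho\le e^{-\lambda/M}$ for
large $M$.

\emph{Step 2: some error is large.} By (\ref{collinear}), (\ref{trha}) and
Proposition \ref{prop:steady}, we have $\widehat\by_{\ell,m}=\Pi_m(B)\bv$, where
$$
\Pi_m(z)=\frac1{2\pi\ii}\oint f(\zeta)\,
\frac{1-\big(p(z)/p(\zeta)\big)^m}{\zeta-z}\,d\zeta .
$$
Here $\Pi_0=0$, and $\Pi_{m+1}-\Pi_m=g_mp^m$ with a polynomial $g_m$ of degree less
than $k$. For each $z$, we may take the circle so large that
$|p(z)/p(\zeta)|\le1/2$ on it. This shows that
\begin{equation}\label{series}
f(z)=\sum_{m=0}^\infty g_m(z)\,p(z)^m,\qquad z\in\mathbb C .
\end{equation}
Let $E=\sup_{m\ge0}E_m$. The entries of
$\widehat\by_{\ell,m+1}-\widehat\by_{\ell,m}$ give
$|g_m(z_j)|\rho^m|v_j|\le2E$. The Lagrange polynomials for the nodes
$z_1,\ldots,z_k$ stay bounded at $Mu_*$, and so
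$|g_m(Mu_*)|\le C\sqrt M\,E\rho^{-m}$. By (\ref{ustar}), $|p(Mu_*)|/\rho$ has a
limit smaller than one. Summing (\ref{series}), we find
$$
|f(Mu_*)|\le C\sqrt M\,E .
$$
On the other hand, $\varphi_\ell(z)=z^{-\ell}\big(e^z-\sum_{j<\ell}z^j/j!\big)$
implies $M^{-1}\log|f(Mu_*)|\to\tau|\Re u_*|$. Put $c_1=\tau|\Re u_*|/2$. For large
$M$, there is therefore an $m$ with $E_m\ge e^{c_1M}$.

\emph{Step 3: this happens late.} By (\ref{collinear}) and (\ref{trha}),
$$
f(B)\bv-\widehat\by_{\ell,m}
=-\frac1{2\pi\ii}\oint f(\zeta)\,p(\zeta)^{-m}(B-\zeta I)^{-1}\br_m\,d\zeta .
$$
By Proposition \ref{prop:loc}, each zero $\theta$ of $p$ lies in
$1+\Sigma_\vartheta$ and satisfies $|\theta|\le\|B\|/\cos^2\vartheta$. So we may
integrate over the boundary of the half-disc $\Re\zeta\ge0$,
$|\zeta|\le2\|B\|/\cos^2\vartheta$. On this contour, $|f|\le e^\tau$,
$\|(B-\zeta I)^{-1}\|\le1$ and $|1-\zeta/\theta|\ge\cos\vartheta$. Consequently,
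$$
E_m\le CM(\cos\vartheta)^{-km}.
$$
For large $M$, the index found in Step 2 thus satisfies $m\ge c_2M$, where
$c_2=c_1/(2k|\log\cos\vartheta|)$. Then $\rho_m=\rho^m\le e^{-c_2\lambda}$, and we
take $c=\min\{c_1,c_2\}$.
\end{proof}

\begin{rem}
Choosing first $\lambda$ and then $M$ large, we make $\rho_m$ as small and the
error as large as we please. By (\ref{series}), the iteration still converges in
the end, but only after exponentially large corrections have cancelled.
\end{rem}

\begin{rem}
In wide sectors the same happens with real data. Let $k=2$, and let $\gamma A$ be
real and normal with eigenvalues $\lambda$ and $Me^{\pm\ii\vartheta}$. Then $\bv$
can be taken real, and the computation in Step 1 gives
$p_\infty(u)=1-a_1u+a_2u^2$ with $a_1=2\cos\vartheta+1/\sin\vartheta$ and
$a_2=1+\cot\vartheta$. For $\vartheta=5\pi/12$ we have $a_1^2<2a_2$, so that
$|p_\infty(\ii y)|<1$ for small real $y\ne0$. The rest of the proof is unchanged.
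\end{rem}

\section{A thick-restarted harmonic Arnoldi algorithm with one repeated pole}

Theorem \ref{thm:shift} suggests replacing $f_\ell$ by a function whose
singularities lie inside the parabola. We put all of them at its focus, and use
\begin{equation}\label{R}
R_\ell(z)=\sum_{j=0}^nc_{\ell,j}\,z^{-j},\qquad\ell=0,1,\ldots,s .
\end{equation}
These are the functions behind the shift-and-invert method. Evaluating
$R_\ell(B)\bv$ directly takes $n$ successive solves with $B$. We obtain all these
vectors from the one GMRES run for (\ref{seed}).

\subsection{The algorithm and its error}

Restarting a rational approximation is the idea of \cite{AEEG}. The following
algorithm applies it with a single repeated pole, placed at the target of the
harmonic projection.

\begin{algorithm}\label{alg}
{\bf A thick-restarted harmonic Arnoldi algorithm for $R_\ell(B)\bv$}\\
{\bf Step 1.} Given $A$, $\bv$, $\gamma$, the coefficients in (\ref{R}) and a
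tolerance {\it tol}, set $\br_0=\bv$, $\cZ=\{\mathbf 0\}$,
$\by_{\ell,0}=c_{\ell,0}\bv$, $c^{(0)}_{\ell,j}=c_{\ell,j}$ and $m=1$.\\
{\bf Step 2.} Run one cycle of Section 2.1 to obtain $V_k$, $S$ and $\br_m$.\\
{\bf Step 3.} Set $\bu_0=V_k^\HH\br_{m-1}$. For $i=0,\ldots,n-1$, compute
$$
\bu_{i+1}=S^{-1}\bu_i,\qquad b_i=\be_k^\HH\bu_{i+1}\big/\be_k^\HH\bu_1 .
$$
{\bf Step 4.} For $\ell=0,\ldots,s$, update
$$
\by_{\ell,m}=\by_{\ell,m-1}+V_k\sum_{j=1}^nc^{(m-1)}_{\ell,j}\bu_j,\qquad
c^{(m)}_{\ell,j}=\sum_{i=0}^{n-j}b_i\,c^{(m-1)}_{\ell,j+i}\quad(1\le j\le n).
$$
{\bf Step 5.} Stop if
$\mathcal E_{\ell,m}\equiv\rho_m\sum_{j=1}^n|c^{(m)}_{\ell,j}|\le{\it tol}$ for all
$\ell$. Otherwise choose the retained space $\cZ$ as in Section 2.1, increase $m$
by one, and go to {\bf Step 2}.
\end{algorithm}

Steps 3 and 4 use no product with $A$. They cost
$O\big(k^3+nk^2+(s+1)n(n+k)\big)$ operations and $s+1$ linear combinations of the
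basis vectors, independently of $m$.

\begin{theorem}\label{thm:rat}
Let $W(A)$ lie in the closed right half-plane, and let $0<\varrho<1/2$. For any
restart lengths and any retained invariant subspaces, Algorithm \ref{alg} satisfies
$$
\|R_\ell(B)\bv-\by_{\ell,m}\|\le\mathcal E_{\ell,m}
\le\frac{\varrho}{1-\varrho}\,\max_{|\zeta|=\varrho}|R_\ell(\zeta)|\;
\rho_m^{\,1-2\varrho}.
$$
\end{theorem}

\begin{proof}
We drop the index $\ell$. Since $b(0)=1$, (\ref{bdef}) gives
$\br_m=\eta_k(\be_k^\HH\bu_1)\bw$. Hence $\be_k^\HH\bu_1\ne0$, and the $b_i$ are
the Taylor coefficients of $b(\zeta)$ at the origin. Multiplying (\ref{harm}) by
$\bu_{i+1}$, we get $B^{-1}V_k\bu_i=V_k\bu_{i+1}+b_iB^{-1}\br_m$. By induction on
$j$,
$$
B^{-j}\br_{m-1}=V_k\bu_j+\sum_{i=0}^{j-1}b_iB^{-(j-i)}\br_m,\qquad1\le j\le n .
$$
Step 4 therefore preserves the identity
\begin{equation}\label{inv}
R(B)\bv-\by_m=\sum_{j=1}^nc_j^{(m)}B^{-j}\br_m ,
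\end{equation}
which holds for $m=0$. As $\|B^{-1}\|\le1$, the first inequality follows.

Step 4 also says that $\sum_{j\ge1}c_j^{(m)}\zeta^{-j}$ is the principal part at
the origin of $b(\zeta)\sum_{j\ge1}c_j^{(m-1)}\zeta^{-j}$. By induction on $m$, it
is the principal part of $\beta_m(\zeta)R(\zeta)$. By Theorem \ref{thm:shift},
$|\beta_m|\le\rho_m^{-2\varrho}$ on $|\zeta|=\varrho$, and Cauchy's estimate gives
$$
|c_j^{(m)}|\le\varrho^{\,j}\rho_m^{-2\varrho}\max_{|\zeta|=\varrho}|R(\zeta)| .
$$
Summation over $j\ge1$ completes the proof.
\end{proof}

\begin{rem}
The harmonic projection is essential. Let $\gamma A$ be $M$ times the rotation of
$\mathbb R^2$ through $\vartheta$, and let $\bv$ be real. Each cycle of the
restarted Arnoldi method with $k=1$ multiplies the residual norm for $R(z)=1/z$ by
$M\sin\vartheta/(1+M\cos\vartheta)$. This exceeds one if $\pi/4<\vartheta<\pi/2$
and $M$ is large.
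\end{rem}

\subsection{Application to $\varphi$-functions}

It remains to choose $R_\ell$. Geometric convergence of approximations to the
exponential with one repeated pole is classical on the half-line \cite{And}. For
sectors, see \cite{MN,Nov} and the recent analysis of Xue and Zhang \cite{XZ}, who
use the same lens and Faber polynomials as below. We claim no novelty for the next
lemma, and include a proof because we need it for every $\ell$ and every
$\vartheta<\pi/2$.

We use two facts about a convex compact set $\Lambda$ with more than one point.
Let $\Phi$ be the normalized conformal map of its exterior onto the exterior of
the unit disc, and let $F_j$ be its Faber polynomials. If $W(Y)\subset\Lambda$,
then
\begin{equation}\label{faber}
(\xi I-Y)^{-1}=\sum_{j=0}^\infty\frac{\Phi'(\xi)}{\Phi(\xi)^{j+1}}F_j(Y)\quad
(\xi\notin\Lambda),\qquad\|F_j(Y)\|\le2 .
\end{equation}
The expansion is the generating function of the $F_j$, and the inequality is
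Beckermann's theorem \cite{Bec}.

\begin{lemma}\label{lem:approx}
Let $0\le\vartheta<\pi/2$. There are $C_0,c>0$, depending only on $\vartheta$, and
for all $n\ge1$ and $\ell\ge0$ a polynomial $P_{\ell,n}$ of degree at most $n$,
such that
$$
\big\|\varphi_\ell(-tA)-P_{\ell,n}\big((I+tA/n)^{-1}\big)\big\|\le C_0e^{-cn}
$$
whenever $t>0$ and $W(A)\subset\Sigma_\vartheta$.
\end{lemma}

\begin{proof}
We may assume $\vartheta>0$. Let $\gamma=t/n$ and $Y=B^{-1}$. The set
$\Lambda=\{0\}\cup\{1/(1+z):z\in\Sigma_\vartheta\}$ is the intersection of two
discs, and it contains $W(Y)$ by Proposition \ref{prop:loc}. The map
$\xi=1/(1-x)$ takes the sector $|\arg x|<\pi-\vartheta$ onto the exterior of
$\Lambda$, and
$$
h(x)\equiv\Phi(\xi)=\frac{1+x^\nu}{1-x^\nu},\qquad
\nu=\frac{\pi}{2(\pi-\vartheta)}<1 .
$$
Since $h'(x)=\xi^2\Phi'(\xi)$, it follows from (\ref{faber}) that
\begin{equation}\label{resolvent}
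(xI+\gamma A)^{-1}=-\xi I+\xi^2(\xi I-Y)^{-1}
=-\xi I+\sum_{j=0}^\infty\frac{h'(x)}{h(x)^{j+1}}F_j(Y).
\end{equation}

Fix $\omega\in(\pi/2,\pi-\vartheta)$. For $0<\delta<1$, let $\Gamma$ consist of the
arc $|x|=\delta$, $|\arg x|\le\omega$ and the rays $\arg x=\pm\omega$,
$|x|\ge\delta$, oriented upwards. The inverse Laplace transform gives
$$
\varphi_\ell(-tA)=\frac1{2\pi\ii}\int_\Gamma e^{nx}(nx)^{-\ell}
(xI+\gamma A)^{-1}dx .
$$
Insert (\ref{resolvent}), and define $P_{\ell,n}(Y)$ by omitting the terms with
$j>n$. For $n\ge1/\delta$ we have $|nx|^{-\ell}\le1$ on $\Gamma$, so the error is
at most
\begin{equation}\label{tail}
\frac1\pi\int_\Gamma\bigg|\frac{e^x}{h(x)}\bigg|^n
\frac{|h'(x)|}{|h(x)|\,(|h(x)|-1)}\,|dx| .
\end{equation}
Near the origin, $\log|h(x)|=2\Re x^\nu+O(|x|^{3\nu})$. As $\nu<1$ and
$\nu\omega<\pi/2$, we can fix $\delta$ so small that $\log|h|\ge2\delta$ on the
arc. On the rays, $|h|>1$. Hence $|e^x/h(x)|\le e^{-|x||\cos\omega|}$ on all of
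$\Gamma$. The second factor in (\ref{tail}) is continuous on $\Gamma$ and is
$O(1/|x|)$ at infinity. So (\ref{tail}) is at most $C_0e^{-cn}$ with
$c=\delta|\cos\omega|$. For $n<1/\delta$, we take $P_{\ell,n}=0$, use
$\|\varphi_\ell(-tA)\|\le1$, and enlarge $C_0$.
\end{proof}

We can now state the main result on $\varphi$-functions.

\begin{theorem}\label{thm:main}
Let $W(A)\subset\Sigma_\vartheta$ with $\vartheta<\pi/2$, and let $t>0$ and
$n\ge1$. Run Algorithm \ref{alg} with $\gamma=t/n$ and
$R_\ell(z)=P_{\ell,n}(1/z)$, using any restart lengths and any retained invariant
subspaces. Then, for all $m$ and $\ell=0,\ldots,s$,
\begin{equation}\label{final}
\|\varphi_\ell(-tA)\bv-\by_{\ell,m}\|\le C_0e^{-cn}+\mathcal E_{\ell,m}
\le C\big(e^{-cn}+18^n\rho_m^{1/2}\big),
\end{equation}
where $C=1+C_0$ and $c$ depend only on $\vartheta$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:approx}, applied to nonnegative scalars, gives $|P_{\ell,n}|\le C$
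on $[0,1]$. If $|y|\le4$, then $|y|+|y-1|\le9$. So $2y-1$ lies in the Bernstein
ellipse whose parameter $r>1$ satisfies $r+1/r=18$. Bernstein's inequality for the
growth of a polynomial yields $|P_{\ell,n}(y)|\le Cr^n\le C\,18^n$. It remains to
combine Lemma \ref{lem:approx} with Theorem \ref{thm:rat} for $\varrho=1/4$.
\end{proof}

\begin{cor}\label{cor}
In Theorem \ref{thm:main}, let $0<\varepsilon\le1/2$ and
$n=\lceil c^{-1}\log(2C/\varepsilon)\rceil$. There are constants $K$ and $K'$,
depending only on $\vartheta$, such that all $s+1$ errors are at most
$\varepsilon$ whenever $\rho_m\le\varepsilon^K$. This condition holds once the
first $m$ cycles have used at least $K'\big(t\|A\|+\log(1/\varepsilon)\big)$
matrix-vector products.
\end{cor}

\begin{proof}
The first term in (\ref{final}) is at most $\varepsilon/2$. So is the second if
$\rho_m\le(\varepsilon\,18^{-n}/(2C))^2$, and this threshold is at least
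$\varepsilon^K$ for a suitable $K$. By (\ref{mr}), (\ref{coco}) and
$\Re\,\br^\HH B\br\ge\|\br\|^2$, each matrix-vector product multiplies the squared
residual norm by at most $1-\cos^2\vartheta/\|B\|$. Hence
$2K\|B\|\log(1/\varepsilon)/\cos^2\vartheta$ products suffice. Finally,
$\|B\|\le1+t\|A\|/n$ and $n\ge c^{-1}\log(1/\varepsilon)$.
\end{proof}

\begin{rem}
The count in Corollary \ref{cor} is only a worst-case guarantee. The point of
(\ref{final}) is that any faster decrease of $\rho_m$ carries over to the
$\varphi$-functions. For instance, suppose that the retained spaces contain an
invariant subspace $\mathcal X$ of $A$, and that
$\Re\,\bx^\HH A\bx\ge a\|\bx\|^2$ on $\mathcal X^\perp$. The residuals are then
orthogonal to $B\mathcal X=\mathcal X$, and the factor in the last proof improves
to $1-(1+\gamma a)\cos^2\vartheta/\|B\|$.
\end{rem}

\begin{rem}
We have not optimized the constants, and the value of $K$ given by the proof is
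large. In a computation one would stop by means of $\mathcal E_{\ell,m}$. With $n$
as in Corollary \ref{cor}, (\ref{final}) bounds all the iterates by a fixed power
of $1/\varepsilon$, uniformly in $t\|A\|$. By Theorem \ref{thm:neg}, TRHA with
plain restarting admits no bound that is uniform in $t\|A\|$. A power of
$1/\varepsilon$ may still be significant in floating point arithmetic, and the
effect of rounding errors on Algorithm \ref{alg} remains to be studied.
\end{rem}

\end{document}
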